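\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Short proofs of entropic continuity bounds\\ via two supporting lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give elementary proofs of the main continuity theorems for finite-dimensional $(h,\phi)$-entropies which Hanson and Datta obtained from majorization flow. For entropies of Concave-Type, we replace $\phi$ by its supporting lines outside an interval. One estimate then shows that the largest entropy gain over a total variation ball is Schur convex in the center of the ball (strictly so if $h$ is strictly concave), and gives the tight uniform continuity bound with all cases of equality. No differentiability is needed. For continuously differentiable entropies of Convex-Type, including the R\'enyi entropies of finite order $\alpha>1$, the formula for the optimal Lipschitz constant follows from the mean value theorem.
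\end{abstract}

\section{Introduction}

A continuity bound limits the difference between the entropies of two probability distributions, or quantum states, in terms of their distance. The standard example is the inequality of Fannes \cite{Fan73} for the von Neumann entropy, in the sharp form given by Audenaert \cite{Aud07}. The Shannon, R\'enyi and Tsallis entropies can all be written as $h(\sum_i\phi(r_i))$, which suggests looking for an argument that treats such \emph{$(h,\phi)$-entropies} together.

Hanson and Datta \cite{HD19} found one. Each total variation ball has a minimal element in the majorization order \cite{HY10,HD18,HOS18}. As the radius grows, this element moves along a path, the \emph{majorization flow}. By integrating along the flow they proved two main theorems. The first \cite[Theorem 6.1]{HD19} concerns entropies of Concave-Type, and yields a tight uniform continuity bound for all of them. The second \cite[Theorem 6.4]{HD19} concerns entropies of Convex-Type, and yields their Lipschitz bound for the R\'enyi entropies of order $\alpha>1$.

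In this article we prove both theorems without the flow. The main step is to write a concave function $\phi$ as $\chi-D$, where $\chi$ has bounded slopes and $D$ is convex and nonnegative. The total variation distance controls the change in $\chi$, and majorization controls $D$. For the right choice of $\chi$, both estimates are attained at the same pair of vectors, so nothing remains to be optimized.

\paragraph{Overview and summary of contributions}
\begin{itemize}
\item Section~\ref{sec:tools} states the resulting comparison inequality (Theorem~\ref{thm:compare}) and a standard formula for Lipschitz constants (Proposition~\ref{prop:lip}), and discusses earlier proofs. Section~\ref{sec:quantum} recalls the passage to quantum states. Section~\ref{sec:proofs} proves the two statements.
\item Section~\ref{sec:entropies} deduces the two main theorems of \cite{HD19} (Theorems~\ref{thm:concave} and~\ref{thm:convex}), the tight bound with its equality cases (Corollary~\ref{cor:tight}), and the R\'enyi bounds (Proposition~\ref{prop:renyi}). One correction is necessary: \cite[Theorem 6.1]{HD19} asserts \emph{strict} Schur convexity for every concave $h$, which fails for the Shannon entropy. We prove Schur convexity for every concave $h$, and strictness for strictly concave $h$.
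\item Appendix~\ref{app:collision} finds the optimal Lipschitz constant for $\alpha=2$ from the arithmetic--geometric mean inequality. Appendix~\ref{app:flow}, which is not used elsewhere, recovers the flow and its integral formulas \cite[Theorem 3.1]{HD19}.
\end{itemize}

\section{Notation and definitions}

Fix $d\ge2$. Let $\cP$ be the set of probability vectors in $\R^d$, and $\cP_+$ the subset with positive entries. Write $u=(\frac1d,\dotsc,\frac1d)$ and $\psi=(1,0,\dotsc,0)$. The permutations $e_1,\dotsc,e_d$ of $\psi$ are called \emph{extremal}. The largest and smallest entries of $r$ are $r_+$ and $r_-$, and $\log$ has base $2$. With $[x]_+=\max(x,0)$, the total variation distance is
\[
\TV(p,q)=\tfrac12\|p-q\|_1=\sum_i[p_i-q_i]_+=\sum_i[q_i-p_i]_+,
\]
and $B_\eps(q)=\{p\in\cP:\TV(p,q)\le\eps\}$. The \emph{optimal Lipschitz constant} of $H:\cP\to\R$ is the supremum of $|H(p)-H(q)|/\TV(p,q)$ over $p\ne q$, and $H$ is Lipschitz continuous if this is finite. Given $\phi:[0,1]\to\R$, we always write
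\[
\Phi(r):=\sum_{i=1}^d\phi(r_i).
\]

\paragraph{Majorization}
For $q,r\in\cP$, we write $q\prec r$ if, for every $k$, the sum of the $k$ largest entries of $q$ is at most that of $r$. In particular $u\prec r\prec\psi$ for all $r$. A function $F$ is \emph{Schur convex} if $q\prec r$ implies $F(q)\le F(r)$, and \emph{strictly} so if the inequality is strict whenever $q$ is not a permutation of $r$. It is (strictly) \emph{Schur concave} if $-F$ is (strictly) Schur convex. We use the classical theorem of Hardy, Littlewood and P\'olya \cite[3.C.1, 4.B.1]{MOA11}:
\begin{equation}\label{eq:HLP}
q\prec r\iff\sum_if(q_i)\le\sum_if(r_i)\quad\text{for every convex }f:[0,1]\to\R.
\end{equation}
For strictly convex $f$, the sum $\sum_if(r_i)$ is strictly Schur convex \cite[3.C.1.a]{MOA11}.

\section{A comparison inequality}\label{sec:tools}

Let $r\in\cP$ and $0<\eps<\TV(r,u)$. There are unique levels $a,b$ with $r_-<a<\frac1d<b<r_+$ and
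\begin{equation}\label{eq:levels}
\sum_i[a-r_i]_+=\eps=\sum_i[r_i-b]_+.
\end{equation}
Indeed, each sum increases continuously and strictly from $0$ to $\TV(r,u)$ as its level moves from $r_-$, respectively $r_+$, to $\frac1d$. Let $\cM_\eps(r)$ be obtained by \emph{clipping} $r$ to $[a,b]$: entries below $a$ are raised to $a$, and entries above $b$ are lowered to $b$. For $\eps\ge\TV(r,u)$, put $\cM_\eps(r)=u$. In both cases $\cM_\eps(r)\in B_\eps(r)$. For example,
\begin{equation}\label{eq:Mpsi}
\cM_\eps(\psi)=\big(1-\eps,\tfrac{\eps}{d-1},\dotsc,\tfrac{\eps}{d-1}\big)\qquad\text{for }0<\eps<1-\tfrac1d.
\end{equation}
This is the vector constructed in \cite{HY10,HD18,HOS18}; see also \cite{Gou26}. We need only its definition.

\begin{theorem}\label{thm:compare}
Let $\phi:[0,1]\to\R$ be concave and $\eps>0$. If $p,q,r\in\cP$ satisfy $\TV(p,q)\le\eps$ and $q\prec r$, then
\[
\Phi(p)-\Phi(q)\le\Phi(\cM_\eps(r))-\Phi(r).
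\]
\end{theorem}

\paragraph{Lipschitz constants}
For $H$ continuously differentiable on $\cP_+$, let $\partial_{ij}H$ be its derivative in the direction $e_i-e_j$, and set
\[
\Gamma_H(r):=\max_{i,j}\partial_{ij}H(r),\qquad r\in\cP_+.
\]

\begin{proposition}\label{prop:lip}
If $H$ is continuous on $\cP$ and continuously differentiable on $\cP_+$, then its optimal Lipschitz constant, finite or not, is $\sup_{\cP_+}\Gamma_H$.
\end{proposition}

Both statements are proved in Section~\ref{sec:proofs}.

\begin{remark}
Proposition~\ref{prop:lip} is the familiar description of a Lipschitz constant by the dual norm of the gradient. If $H$ is Schur concave, then $\partial_{ij}H(r)\ge0$ whenever $r_i\le r_j$ \cite[3.A]{MOA11}. The maximum defining $\Gamma_H(r)$ is then attained whenever $r_i=r_-$ and $r_j=r_+$, and we obtain \cite[Corollary 3.2]{HD19}, where continuity on $\cP$ is implicit.
\end{remark}

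\paragraph{Comparison to other proofs}
The proof of the Concave-Type theorem in \cite{HD19} imports three results from \cite{HY10,HD18,HOS18}: $\cM_\eps(r)$ is majorized by every element of $B_\eps(r)$, the maps $\cM_\eps$ form a semigroup, and they preserve majorization. It then computes the generator of the semigroup and integrates. The earlier proof in \cite{HD17} uses the same three results and a recursion. We use none of these.

Pinelis \cite{Pin21} gave a self-contained proof of the uniform bound for $h=\mathrm{id}$, by induction on $d$ and successive perturbations of a maximizing pair. That paper does not treat Schur convexity or list the equality cases. Our proof needs no induction and no perturbation argument.

Short proofs are known for particular entropies: by coupling for the von Neumann entropy and the Tsallis entropies of order $\alpha>1$ \cite{Win16,Zha07}, and by arguments specific to the logarithm in \cite{ABD25,BCK26}. The closest in spirit is \cite{BCK26}, where an entropy difference is split into a linear term, controlled by the trace distance, and relative entropies. Continuing a function by its tangents is also an old device, familiar from Huber's loss function \cite{Hub64}. Here the two slopes play the role of Lagrange multipliers for the water-filling problem of \cite{HY10,HD18}. Our observation is that the two lines which certify optimality at $r$ give the same bound at every $q\prec r$.

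\section{From probability vectors to quantum states}\label{sec:quantum}

A symmetric function $H$ on $\cP$ extends to $d$-dimensional density matrices by $H(\rho)=H(\lambda(\rho))$, where $\lambda(\rho)$ lists the eigenvalues in decreasing order. We have $\TV(\lambda(\rho),\lambda(\sigma))\le\frac12\|\rho-\sigma\|_1$ \cite[(IV.62)]{Bha97}. Conversely, placing any $p\in B_\eps(\lambda(\sigma))$ on the diagonal in an ordered eigenbasis of $\sigma$ gives a state within trace distance $\eps$ of $\sigma$. Hence $H$ takes the same values on the quantum $\eps$-ball around $\sigma$ as on $B_\eps(\lambda(\sigma))$. As in \cite{Aud07,HD19}, the bounds and optimal constants below therefore hold for quantum states, with equality conditions read as conditions on spectra.

\section{Supporting lines and proof of Theorem~\ref{thm:compare} and Proposition~\ref{prop:lip}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
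If $\eps\ge\TV(r,u)$, the claim follows from $\Phi(p)\le\Phi(u)$ and $\Phi(q)\ge\Phi(r)$, which hold by \eqref{eq:HLP}. Otherwise, let $0<a<b<1$ be the levels \eqref{eq:levels}. Take supporting lines of $\phi$ at $a$ and $b$, with slopes $A\ge B$, and define
\[
\chi(x):=\begin{cases}
\phi(a)+A(x-a)&x\le a,\\
\phi(x)&a\le x\le b,\\
\phi(b)+B(x-b)&x\ge b,
\end{cases}
\qquad\qquad D:=\chi-\phi.
\]
By concavity, every chord of $\chi$ has slope in $[B,A]$, so
\[
\chi(p_i)-\chi(q_i)\le A[p_i-q_i]_+-B[q_i-p_i]_+.
\]
The function $D$ is nonnegative, zero on $[a,b]$, and convex on each of $[0,a]$ and $[b,1]$. It is thus nonincreasing on $[0,a]$ and nondecreasing on $[b,1]$, and so convex on $[0,1]$. Using in turn the slope bound, \eqref{eq:HLP}, and $D\ge0$,
\begin{equation}\label{eq:key}
\Phi(p)-\Phi(q)=
\underbrace{\sum_i\big(\chi(p_i)-\chi(q_i)\big)}_{\le\,(A-B)\eps}
\;+\underbrace{\sum_iD(q_i)}_{\le\,\sum_iD(r_i)}
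-\;\underbrace{\sum_iD(p_i)}_{\ge\,0}.
\end{equation}
All three estimates are equalities for $(p,q)=(\cM_\eps(r),r)$: clipping adds mass $\eps$ where $\chi$ has slope $A$, removes mass $\eps$ where it has slope $B$, and leaves every entry in $[a,b]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Let $p\ne q$ in $\cP_+$ and $\tau=\TV(p,q)$. Then
\[
p-q=\sum_{i,j}\frac{[p_i-q_i]_+\,[q_j-p_j]_+}{\tau}\,(e_i-e_j),
\]
with nonnegative coefficients of sum $\tau$. The mean value theorem on the segment from $q$ to $p$ gives $H(p)-H(q)\le\tau\sup_{\cP_+}\Gamma_H$, and this extends to $\cP$ by continuity. Conversely, $\TV(r+t(e_i-e_j),r)=t$ for $r\in\cP_+$, $i\ne j$ and small $t>0$. Letting $t\downarrow0$ shows that any Lipschitz constant is at least $\partial_{ij}H(r)$.
\end{proof}

\section{Deriving the entropic continuity bounds}\label{sec:entropies}

An \emph{$(h,\phi)$-entropy} is a function $H=h\circ\Phi$ on $\cP$, where $\phi(0)=0$, $h$ is defined on the closed interval with endpoints $\Phi(\psi)=\phi(1)$ and $\Phi(u)$, and $h(\phi(1))=0$. Following \cite{HD19}, we say it is of
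\begin{itemize}
\item \emph{Concave-Type} if $\phi$ is strictly concave, and $h$ is strictly increasing and concave;
\item \emph{Convex-Type} if $\phi$ is strictly convex, and $h$ is strictly decreasing and convex.
\end{itemize}
In both cases $H$ is strictly Schur concave. Call $H$ \emph{regular} if $\phi$ is continuously differentiable away from $0$, and $h$ is continuously differentiable away from $\phi(1)$. In \cite{HD19} regularity is part of both definitions; we assume it only where stated. For regular $H$ of either type, $\partial_{ij}H(r)=h'(\Phi(r))(\phi'(r_i)-\phi'(r_j))$ on $\cP_+$, and monotonicity of $\phi'$ gives
\begin{equation}\label{eq:Gamma}
\Gamma_H(r)=h'(\Phi(r))\,\big(\phi'(r_-)-\phi'(r_+)\big).
\end{equation}

\paragraph{Concave-Type entropies}
This class contains the Shannon entropy, the Tsallis entropies of all orders $\alpha>0$, and the R\'enyi entropies of order $\alpha\in(0,1)$. Put
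\[
\Delta_\eps(r):=\sup_{p\in B_\eps(r)}H(p)-H(r).
\]

\begin{theorem}\label{thm:concave}
Let $H$ be of Concave-Type and $\eps>0$. Then $\Delta_\eps(r)=H(\cM_\eps(r))-H(r)$, and $\Delta_\eps$ is Schur convex on $\cP$. If $H$ is regular, then $\Gamma_H$ is Schur convex on $\cP_+$. In both statements the Schur convexity is strict if $h$ is strictly concave.
\end{theorem}

\begin{proof}
Let $q\prec r$ and $p\in B_\eps(q)$, and suppose that $s:=\Phi(p)-\Phi(q)\ge0$; other $p$ do not affect $\Delta_\eps(q)$. Theorem~\ref{thm:compare} gives $\Phi(r)+s\le\Phi(\cM_\eps(r))$. Since $\Phi(q)\ge\Phi(r)$, and $h$ is concave and increasing,
\begin{equation}\label{eq:h}
H(p)-H(q)=h(\Phi(q)+s)-h(\Phi(q))\le h(\Phi(r)+s)-h(\Phi(r))\le H(\cM_\eps(r))-H(r).
\end{equation}
The case $q=r$ gives the formula for $\Delta_\eps(r)$. The general case then gives $\Delta_\eps(q)\le\Delta_\eps(r)$.

Suppose that $h$ is strictly concave and $q$ is not a permutation of $r$, so that $\Phi(q)>\Phi(r)$ and $r\ne u$. Take $p=\cM_\eps(q)$. If $s>0$, the first inequality in \eqref{eq:h} is strict. If $s=0$, then $\Delta_\eps(q)=0<\Delta_\eps(r)$, because a small step from $r$ towards $u$ strictly increases $H$.

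Finally, both factors in \eqref{eq:Gamma} are nonnegative and Schur convex, since $q\prec r$ implies $\Phi(q)\ge\Phi(r)$ and $r_-\le q_-\le q_+\le r_+$. The second factor is positive for $r\ne u$, and the first is strictly Schur convex when $h$ is strictly concave.
\end{proof}

\begin{remark}
The passage from $\Phi$ to $h\circ\Phi$ follows the idea of \cite[Lemma 6.1]{HD17}, and the last paragraph is as in \cite{HD19}. The condition for strictness cannot simply be dropped, as an example from \cite{HD17} shows. For $(0.5,0.2,0.2,0.1)\prec(0.5,0.25,0.15,0.1)$ and $\eps\le0.05$, clipping changes only the first and last entries. For the Shannon entropy, $\Delta_\eps$ therefore takes the same value at both vectors, and so does $\Gamma_H$.
\end{remark}

\begin{corollary}[Tight uniform continuity bound]\label{cor:tight}
Let $H$ be of Concave-Type, $\eps\in(0,1]$, and $p,q\in\cP$ with $\TV(p,q)\le\eps$. Then
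\[
|H(p)-H(q)|\le g(\eps):=\begin{cases}
h\big(\phi(1-\eps)+(d-1)\phi(\frac{\eps}{d-1})\big)&\eps<1-\frac1d,\\[2pt]
h\big(d\,\phi(\frac1d)\big)&\eps\ge1-\frac1d.
\end{cases}
\]
Equality holds if and only if one of the vectors is extremal and the other is a permutation of \eqref{eq:Mpsi} (when $\eps<1-\frac1d$) or equals $u$ (when $\eps\ge1-\frac1d$).
\end{corollary}

\begin{proof}
Assume $H(p)\ge H(q)$. Since $H(\psi)=0$ and $H(\cM_\eps(\psi))=g(\eps)$, the bound is \eqref{eq:h} with $r=\psi$, and the listed pairs attain it.

Suppose equality holds. If $\eps\ge1-\frac1d$, then $H(p)-H(q)=H(u)-H(\psi)$, so $p=u$ and $q$ is extremal by strict Schur concavity. Otherwise, as $h$ is strictly increasing, all three estimates in \eqref{eq:key} are equalities, with $a=\frac\eps{d-1}$ and $b=1-\eps$. Strict concavity of $\phi$ gives $D>0$ outside $[a,b]$, so the third equality forces $p_i\ge\frac\eps{d-1}$ for all $i$. As $D$ is convex and not affine,
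\[
D(q_i)\le(1-q_i)D(0)+q_iD(1),
\]
strictly unless $q_i\in\{0,1\}$. The right-hand sides sum to $\sum_iD(\psi_i)$, so the second equality forces $q=e_j$ for some $j$. Then $p_j\ge1-\eps$. These lower bounds on the entries of $p$ sum to $1$, so each is attained.
\end{proof}

\paragraph{Convex-Type entropies}
Here Proposition~\ref{prop:lip} replaces the flow. The reduction to two variables is that of \cite{HD19}.

\begin{theorem}\label{thm:convex}
Let $H$ be regular and of Convex-Type, and let $k=\sup_{\cP_+}\Gamma_H$. If $d=2$, then $k=\sup_{0<x\le1/2}\frac{\mathrm d}{\mathrm dx}H(x,1-x)$. If $d>2$, then
\[
k=\sup_{\substack{0<x\le z\le y\\ x+(d-2)z+y=1}}-h'\big(\phi(x)+(d-2)\phi(z)+\phi(y)\big)\,\big(\phi'(y)-\phi'(x)\big).
\]
If also $\phi$ is differentiable at $0$ and $h$ is differentiable at $\phi(1)$, then $H$ is Lipschitz continuous with optimal constant $k$.
\end{theorem}

\begin{proof}
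For $d=2$ the formula is \eqref{eq:Gamma}. For $d>2$, keep one largest and one smallest entry of $r$, and replace the others by their mean. This preserves $r_\pm$ and does not increase $\Phi(r)$. As $-h'$ is nonincreasing, it does not decrease \eqref{eq:Gamma}, which proves the formula. Under the last assumption, $H$ is continuous on $\cP$ and $k\le-h'(\Phi(u))(\phi'(1)-\phi'(0))<\infty$. Now apply Proposition~\ref{prop:lip}.
\end{proof}

\subsection{Lipschitz bounds for the R\'enyi entropies}

For $\alpha\in(0,1)\cup(1,\infty)$, the R\'enyi entropy is $H_\alpha(r)=\frac1{1-\alpha}\log\sum_ir_i^\alpha$. Its limiting cases are the Shannon entropy $H_1$ and $H_\infty(r)=-\log r_+$. Let $k_\alpha$ be the optimal Lipschitz constant of $H_\alpha$, and put $c_\alpha=\frac{\alpha}{(\alpha-1)\ln2}$.

\paragraph{Previously known bounds}
For $1<\alpha<\infty$, \cite[Proposition 6.6]{HD19} gives
\[
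\tfrac12c_\alpha(d-2)^{1-1/\alpha}\le k_\alpha\le c_\alpha d^{\min(1,\alpha-1)},
\]
and also determines $k_2$ and $k_\infty$. The next proposition contains these results. Its smaller exponent $1-1/\alpha$ in the upper bound is not new. It follows from a bound of Bluhm, Capel, Gondolf and M\"obus \cite[Section 2]{BCGM23} for the sandwiched R\'enyi divergence, on taking the second argument maximally mixed. Their argument, which builds on \cite{BG22}, uses a triangle inequality and is also short in this special case.

\begin{proposition}\label{prop:renyi}
For $\alpha\in(0,\infty]$, the entropy $H_\alpha$ is Lipschitz continuous on $\cP$ if and only if $\alpha>1$. For $1<\alpha<\infty$,
\[
\tfrac12c_\alpha\big(1+(d-2)^{1-1/\alpha}\big)\le k_\alpha\le c_\alpha d^{1-1/\alpha}.
\]
Moreover, $k_2=(1+\sqrt{d-1})/\ln2$ and $k_\infty=d/\ln2$.
\end{proposition}

\begin{proof}
As $\eps\downarrow0$, the entropy of \eqref{eq:Mpsi} is of order $\eps^\alpha$ if $\alpha<1$, and of order $\eps\log\frac1\eps$ if $\alpha=1$. Since $H_\alpha(\psi)=0$, we have $k_\alpha=\infty$ in these cases.

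For $1<\alpha<\infty$, Proposition~\ref{prop:lip} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:kalpha}
k_\alpha=c_\alpha\max_{r\in\cP}\frac{r_+^{\alpha-1}-r_-^{\alpha-1}}{\|r\|_\alpha^\alpha},
\end{equation}
as the quotient is continuous on $\cP$. Since $r_+\le\|r\|_\alpha$, the quotient is at most $1/\|r\|_\alpha\le1/\|u\|_\alpha=d^{1-1/\alpha}$. For the lower bound when $d>2$, put $n=d-2$ and $t=n^{1/\alpha}\ge1$. At $r=(t,1,\dotsc,1,0)/(t+n)$ the quotient equals
\[
\frac{(t+n)\,t^{\alpha-1}}{t^\alpha+n}=\frac{t+n}{2t}=\tfrac12\big(1+n^{1-1/\alpha}\big).
\]
When $d=2$, take $r=\psi$. The maximum for $\alpha=2$ is evaluated in Appendix~\ref{app:collision}.

Finally, if $\TV(p,q)=\eps$, then $p_+\le q_++\eps\le q_+(1+d\eps)$. By symmetry,
\[
|H_\infty(p)-H_\infty(q)|\le\log(1+d\eps)\le\frac{d\eps}{\ln2}.
\]
The first inequality is an equality for $q=u$ and $p=u+\eps(e_1-e_2)$ with $\eps\le\frac1d$. Letting $\eps\downarrow0$ gives $k_\infty=d/\ln2$.
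\end{proof}

\appendix

\section{The optimal constant for \texorpdfstring{$\alpha=2$}{alpha = 2}}\label{app:collision}

Let $r\in\cP$ be sorted in decreasing order, and put $m=1+\sqrt{d-1}$, so that $2+\frac{d-2}{m}=m$. Using $r_1\le1$ and $2r_1r_i\le r_1^2/m+mr_i^2$,
\[
2(r_1-r_d)\le2r_1(1-r_d)=2r_1^2+\sum_{i=2}^{d-1}2r_1r_i\le m\sum_{i=1}^{d-1}r_i^2\le m\|r\|_2^2.
\]
Equality holds throughout when $r$ is proportional to $(m,1,\dotsc,1,0)$. By \eqref{eq:kalpha}, $k_2=m/\ln2$. This agrees with \cite{HD19}, since $m=2$ for $d=2$ and $m=\frac{d-2}{\sqrt{d-1}-1}$ for $d>2$.

\section{Recovering the majorization flow}\label{app:flow}

Set $\cM_0=\mathrm{id}$. For $r\in\cP$, let $\cL(r)$ be the average of $e_i-e_j$ over all pairs $(i,j)$ with $r_i=r_-$ and $r_j=r_+$; in particular $\cL(u)=0$. This is the generator of \cite{HD19}.

\begin{proposition}
Let $r\in\cP$ and $\eps>0$. Then $\cM_\eps(r)\prec p$ for all $p\in B_\eps(r)$. If $H$ is continuous on $\cP$ and continuously differentiable on $\cP_+$, and $\partial_{\cL}H(q)$ denotes its derivative at $q$ in the direction $\cL(q)$, then
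\[
\cM_\eps(r)=r+\int_0^\eps\cL(\cM_s(r))\,\mathrm ds,\qquad
H(\cM_\eps(r))=H(r)+\int_0^\eps\partial_{\cL}H(\cM_s(r))\,\mathrm ds,
\]
where the second integral may be improper at $0$. If $H$ is also Schur concave, then $\partial_{\cL}H=\Gamma_H$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:compare} with $q=r$ gives $\Phi(p)\le\Phi(\cM_\eps(r))$ for every concave $\phi$, so $\cM_\eps(r)\prec p$ by \eqref{eq:HLP}.

For $0\le s<\TV(r,u)$, the levels $a(s)$ and $b(s)$ start at $r_-$ and $r_+$ and invert the piecewise affine functions in \eqref{eq:levels}. Their right derivatives are therefore $1/\#\{i:r_i\le a(s)\}$ and $-1/\#\{i:r_i\ge b(s)\}$. These two sets index the smallest and largest entries of $\cM_s(r)$, and the other entries are locally constant. Both levels tend to $\frac1d$ as $s\uparrow\TV(r,u)$, after which the path stays at $u$. Hence $s\mapsto\cM_s(r)$ is continuous and piecewise affine, has right derivative $\cL(\cM_s(r))$, and lies in $\cP_+$ for $s>0$. Both formulas follow by integrating over $[\eta,\eps]$ and letting $\eta\downarrow0$. The last claim follows from the remark after Proposition~\ref{prop:lip}.
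\end{proof}

\end{document}
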